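# Approximating the Density of Pattern Languages with Bounded Treewidth or Few Backreferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ono and Ng measure how well a set of patterns fits a sample by a *density*, whose denominator is the number of generated strings up to a given length. Their counting methods do not allow a variable to be repeated. We give a fully polynomial randomized approximation scheme (FPRAS) for this number, with the length in unary, in two settings that allow repetition. The first is any finite set of patterns of bounded treewidth. The second is regular expressions with backreferences to a bounded number of groups, where groups may be nested and starred and each reference stands after its group. Both results come from extending the FPRAS of Meel and de Colnet for context-free grammars to circuits that copy substrings. Some restriction is needed: for one unrestricted non-erasing pattern, it is NP-hard to tell whether almost all or almost no strings of a given length are generated.

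## 1 Introduction

A learner who sees only positive examples needs a reason to prefer one consistent hypothesis to another. For the pattern languages of Angluin [2], Ono and Ng [14] proposed the hypothesis of highest *density*. This is the one that generates the fewest strings no longer than the longest example. They asked how efficiently density can be computed, and split the task into a membership problem and a counting problem.

Membership is now well understood. It is NP-complete in general [2], and polynomial for patterns of bounded treewidth [15]. These include the regular patterns, the non-cross patterns, and the patterns with boundedly many repeated variables or bounded scope coincidence degree [12].

Much less is known about counting. The methods of [14] apply only when no variable is repeated. Cooper and Rorabaugh [6] study the limiting proportion of instances of a fixed pattern. Amarilli *et al.* [1] prove #P-hardness for a related problem with wildcards. In approximate counting, the quasi-polynomial algorithms for automata [10] and context-free grammars [8] were improved to an FPRAS by Arenas *et al.* [3] and by Meel and de Colnet [13], respectively. The last result covers circuits built from unions and products. None of these models can copy a substring in one operation. The obvious translation of a pattern keeps a gate for every value of a repeated variable, and has exponential size.

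We show that approximate counting survives copying. With lengths given in unary, we prove the following.

1. For every fixed $w$, there is an FPRAS for the number of strings of a given length generated by a finite set of patterns of treewidth at most $w$. Hence there is one for the density (Theorem 2).
2. For every fixed $k$, there is an FPRAS for regular expressions with backreferences to $k$ groups, each reference standing after its group (Theorem 3).
3. One unrestricted non-erasing pattern can simulate any nondeterministic circuit on random strings. Its density is NP-hard to approximate within $2^{m^{1-\delta}}$ for every $\delta>0$, where $m$ is the length of the longest example (Theorem 4 and Corollary 2).

We know of no earlier approximation scheme for either of the first two models.

Our algorithm follows [13] in sampling canonical derivations from the bottom up, and in bounding the variance through the parts that two derivations share. The canonical choice at a union goes back to Karp, Luby and Madras [11]. That variance bound uses the fact that exchanging a part of a derivation keeps different strings different. Copying destroys this fact, since a new value of a variable can merge exponentially many strings. We repair the argument by counting strings in which the copies are left symbolic. For each such string, at most $m$ values need to be excluded to prevent merging, however many copies there are.

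Section 2 fixes notation. Section 3 introduces circuits that copy and gives the algorithm. Section 4 treats the three cases above. Two constructions are deferred to the Appendix.

## 2 Preliminaries

Let $\Sigma$ be a fixed alphabet of $q\ge2$ *constants*, containing $0$ and $1$. A *pattern* is a non-empty string of constants and variables. Its language $L(p)$ consists of the non-empty strings obtained by replacing each variable, at all its occurrences, with one string over $\Sigma$. In the *non-erasing* convention the replacements must be non-empty. In the *erasing* convention they may be empty. A pattern is *regular* if no variable is repeated. For a finite set $P$ of patterns, $L(P)=\bigcup_{p\in P}L(p)$.

We write $\Sigma^{=m}$ and $\Sigma^{\le m}$ for the strings of length exactly $m$ and at most $m$. If the longest string of a finite set $S$ has length $m$, the *density* [14] is

$$d(P,S)=\frac{|L(P)\cap S|}{|L(P)\cap\Sigma^{\le m}|}.$$

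The problem Maximum Density Patterns (MDP) asks, among some candidate sets $P$, for one with $S\subseteq L(P)$ and the highest density.

The *graph* of a pattern has its positions as vertices. Edges join consecutive positions, and consecutive occurrences of the same variable. The *treewidth* of the pattern is that of its graph [15].

A *regular expression with $k$ groups* (compare [5]) is a regular expression in which $k$ subexpressions are marked as groups. We number them in the order of their closing parentheses. A *reference* $\backslash j$ may stand anywhere to the right of group $j$. It matches a copy of the substring most recently matched by that group, or the empty string if there is none. Groups may contain groups and references, and both may occur under stars.

An *FPRAS* for a quantity outputs, with probability at least $3/4$, an estimate within a factor $1\pm\varepsilon$. Its time is polynomial in the input size and $1/\varepsilon$. We take $\varepsilon\le1/2$, and the length $m$ is always in unary.

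## 3 Counting Strings with Copied Substrings

### 3.1 Copy circuits

Fix $m$. Each variable $y$ of a circuit has a *home* $I(y)$, which is a non-empty interval of $\{1,\dots,m\}$. It also has a *block* $\langle y\rangle$, a string of $|I(y)|$ distinct symbols that belong to $y$ alone.

A *template* on $D\subseteq\{1,\dots,m\}$ fills $D$ with constants and complete copies of blocks. For a string $c$ of $|I(y)|$ symbols, $w[y\leftarrow c]$ is the template $w$ with every copy of $\langle y\rangle$ overwritten by $c$. If $\sigma$ gives such strings for several variables, $w\sigma$ makes these replacements simultaneously. Templates on disjoint sets are *joined* by taking them together.

A *copy circuit* is a list of gates, with children listed before their parents. Each gate $g$ has a non-empty domain $D(g)$ and a set $F(g)$ of *free* variables. It defines a non-empty set $W(g)$ of templates on $D(g)$, using only variables of $F(g)$.

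Each variable $y$ has a *source*. This is a gate $h(y)$ with domain $I(y)$, listed before every gate in which $y$ is free. The members of $T(y)=W(h(y))$ are the *values* of $y$. There are four kinds of gates.

- A *leaf* defines a single template.
- A *union* has any number of children with the same domain, and defines the union of their sets.
- A *product* has two children with disjoint domains, and defines all joins of their templates.
- A *binding gate* for $y$ has one child $g_1$, and defines $\{w[y\leftarrow c]\mid w\in W(g_1),\ c\in T(y)\}$.

Let $B(g)$ be the set of variables bound at $g$ or at its descendants. Sources do not count as children. We require four conditions.

(C1) $F(g_1)\subseteq F(g)$ for each child $g_1$ of a union or product. At a binding gate, $y\in F(g_1)\subseteq F(g)\cup\{y\}$.

(C2) If $y\in F(g)$, then $F(h(y))\subseteq F(g)$.

(C3) At a binding gate for $y$, every template of $W(g_1)$ has $\langle y\rangle$ on $I(y)$.

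(C4) $B(g)\cap F(g)=\emptyset$, and the two children of a product have disjoint sets $B$.

We say that $y$ *depends on* the variables of $F(h(y))$. By (C2) and the order of the gates, this is a strict partial order.

The *width* of the circuit is the largest $|F(g)|$. The *depth* of $g$ is $0$ if $B(g)$ is empty. Otherwise it is one more than the largest depth of $h(y)$ for $y\in B(g)$. The depth of the circuit is the largest depth of a gate. The last gate has domain $\{1,\dots,m\}$ and no free variables, and its set is the *language* of the circuit.

**Theorem 1.** *For every fixed $k$, there is an FPRAS for the size of the language of a copy circuit of width and depth at most $k$. In polynomial time one can also draw a string from a distribution within total variation distance $\varepsilon$ of uniform on that language.*

Circuits without variables are the case treated in [13]. The rest of this section proves Theorem 1, with $k$ fixed. We begin with membership.

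**Lemma 1.** *Given $g$, $\sigma$ and $u$, one can decide in polynomial time whether $u\in W(g)\sigma$, and if so find $w\in W(g)$ with $w\sigma=u$.*

*Proof.* Recurse on the gates, restricting $u$ to their domains. Leaves, unions and products are immediate. At a binding gate for $y$, let $v$ be the part of $u$ on $I(y)$, and let $\sigma'$ be $\sigma$ with $y$ sent to $v$. By (C3),

$$u\in W(g)\sigma\iff v\in T(y)\sigma\ \text{ and }\ u\in W(g_1)\sigma'.\tag{1}$$

During the recursion each variable is sent either to its original string or to the part of $u$ on its home. So each gate gives at most $2^k$ subproblems. We store an answer and a witness for each. □

Variables with few values can be removed by trying all their values.

**Lemma 2.** *A copy circuit of width and depth at most $k$ can be converted in polynomial time into another such circuit, with the same language, in which $|T(y)|\ge2m$ for every variable.*

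The proof is in Appendix A. From now on we assume this property. Let $G$ be the number of gates, and put $s(g)=|W(g)|$.

### 3.2 Exchanging parts of derivations

A non-trivial word equation in one variable has at most one solution of each length (see [7]). The next lemma uses the reasoning behind this fact to treat exponentially many equations at once.

**Lemma 3.** *Let $\mathcal W$ be a set of templates on a common domain, each having $\langle y\rangle$ on $I(y)$. Then*

$$|\{w[y\leftarrow c]\mid w\in\mathcal W,\ c\in T(y)\}|\ \ge\ |\mathcal W|\cdot|T(y)|/2.$$

*Proof.* Call $c$ *bad* for $w$ if it occurs in $w[y\leftarrow c]$ starting at a position $i$ that lies in no copy of $\langle y\rangle$ in $w$.

For each $i$ there is at most one such $c$. Indeed, its symbol $c_j$ must equal the symbol at position $i+j-1$. That symbol is either fixed by $w$, or comes from a copy of $\langle y\rangle$ that starts after $i$. In the second case it is $c_{j'}$ for a known $j'<j$. So $c$ is determined from left to right. Thus at most $m$ values are bad for $w$, and at least $|T(y)|/2$ are good.

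It remains to show that good pairs $(w,c)$ give distinct results. The result determines $c$, which stands on $I(y)$. Suppose that $w\ne w'$ and $w[y\leftarrow c]=w'[y\leftarrow c]$. Take the first position where $w$ and $w'$ differ. Since blocks are complete, one template starts a copy of $\langle y\rangle$ there, and the other has a symbol that does not belong to $y$. Then $c$ is bad for the other template. □

In particular, at unions, products and binding gates we have, respectively,

$$s(g)\ge s(g_i),\qquad s(g)=s(g_1)s(g_2),\qquad s(g)\ge s(g_1)|T(y)|/2.\tag{2}$$

Fix a gate $r$, and let $g$ be $r$ or a descendant of $r$. An *environment* $\theta$ for $g$ chooses a value in $T(y)$ for each $y\in F(g)\setminus F(r)$. A template is *expanded* by substituting these values, each variable before those on which it depends. Only blocks of $F(r)$ then remain.

An *item* is a triple $(g,\theta,u)$, where $u$ is the expansion under $\theta$ of some member of $W(g)$. The items of $r$ are simply the members of $W(r)$. We give each item children as follows, restricting environments to the free variables of the child.

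- An item of a union has one child $(g_i,\theta,u)$.
- An item of a product has two children, obtained by restricting $u$.
- An item of a binding gate has one child $(g_1,\theta',u)$, where $\theta'$ adds a value $c$ for $y$. We say that the item *binds $y$ to $c$*.

Where several choices give items, a fixed deterministic procedure based on Lemma 1 picks one. The choice therefore depends on the item alone.

The *derivation* of an item is the tree formed by it and its descendants. It uses each gate at most once, because different branches have disjoint non-empty domains. By (C1) and (C4) it binds each variable at most once.

Write $g_e$ for the gate of an item $e$. If $e$ lies in the derivation of an item of $r$, every variable of $F(g_e)\setminus F(r)$ is bound at a proper ancestor of $e$, to its value in the environment of $e$.

**Lemma 4.** *Let $\tau$ be a set of items, none in the derivation of another. Let $Y$ be a set of variables not bound in their derivations, with prescribed values $c_y$. The number of items of $r$ whose derivation contains $\tau$ and binds each $y\in Y$ to $c_y$ is at most*

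$$s(r)\prod_{e\in\tau}\frac1{s(g_e)}\prod_{y\in Y}\frac{2^k}{|T(y)|}.$$

*Proof.* We may assume that such an item exists. Put

$$Y_1=\bigcup_{e\in\tau}F(g_e)\setminus F(r),\qquad Y_2=\bigcup_{y\in Y}F(h(y))\setminus(F(r)\cup Y\cup Y_1),$$

and $Z=Y\cup Y_1\cup Y_2$. The set $Z\cup F(r)$ is closed under dependence. Every item being counted binds all of $Z$, outside the derivations of $\tau$. The values on $Y\cup Y_1$ are already fixed.

Fix values on $Y_2$ as well, and let $\Omega$ be the set of counted items that use them. We claim that

$$|\Omega|\prod_{e\in\tau}s(g_e)\prod_{z\in Z}\frac{|T(z)|}2\ \le\ s(r).\tag{3}$$

For $b\in\Omega$, join the templates of the leaf gates in its derivation that lie outside the derivations of $\tau$. Expand the variables outside $Z\cup F(r)$ with the values used by $b$, and call the result $\tilde b$. We can recover $b$ from $\tilde b$, using $\tau$ and the fixed values on $Z$.

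Now join $\tilde b$ with an arbitrary $w_e\in W(g_e)$ for each $e\in\tau$. This gives a set $\mathcal W$ of $|\Omega|\prod_e s(g_e)$ distinct templates. Substitute arbitrary values for the variables of $Z$, one variable at a time, each before those on which it depends. We check two facts.

First, every final template lies in $W(r)$. It is obtained by evaluating the gates in the derivation of $b$ from the bottom up, using $w_e$ at $e$ and the new values on $Z$.

Second, when the turn of $z$ comes, the template has $\langle z\rangle$ on $I(z)$. In the bottom-up evaluation, this copy is present at the binding gate for $z$, by (C3). It comes from a leaf or from some $w_e$, through a possibly empty chain of substitutions for variables that depend on $z$. Since $Z\cup F(r)$ is closed, the variables outside $Z$ come first in that chain. They were expanded in $\tilde b$, and the others precede $z$ in our order.

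So Lemma 3 applies at every step, and (3) follows. Drop the factors for $Y_1\setminus Y$, which are at least $1$, and sum the bound on $|\Omega|$ over the values on $Y_2$. Since $|Y\cup Y_2|\le k|Y|$, this gives the lemma. □

### 3.3 Estimating the count

The procedure *Sample* returns a random subset of $W(r)$. It uses a positive integer $\hat s(g)$ for each gate that it meets, intended as a rough estimate of $s(g)$.

For a variable $y\in B(r)$, the procedure samples values by a recursive call. Let $\pi_y(c)$ be the probability that this call returns $c$. For an item $a$, let $\pi^-(a)$ be the product of $\pi$ over the children of $a$, multiplied by $\pi_y(c)$ if $a$ binds $y$ to $c$. Put

$$\pi(a)=\min\{\pi^-(a),\ 2N/\hat s(g_a)\}.$$

> *Sample*$(r,N)$
> 1. Let $N'=2^{k+2}GN$. Independently for each $y\in B(r)$, let $\Delta(y)$ be the output of *Sample*$(h(y),N')$.
> 2. Give each item $a$ an independent coin, which succeeds with probability $\pi(a)/\pi^-(a)$.
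> 3. An item *survives* if its coin succeeds, its children survive, and $c\in\Delta(y)$ in case it binds $y$ to $c$.
> 4. Output the surviving items $a$ of $r$, with the numbers $\pi(a)$.

An efficient implementation is given below. A derivation repeats no item and binds no variable twice, so $a$ survives with probability exactly $\pi(a)$. For items $a,b$ of $r$, let

$$\kappa(a,b)=\frac{\Pr[a\text{ and }b\text{ survive}]}{\pi(a)\pi(b)}.$$

Write $\kappa_y$ for the same quantity in the call that produces $\Delta(y)$.

**Lemma 5.** *Suppose that $N\ge2G$, and that $\hat s(g)\le2s(g)$ for all gates met. Then $\pi(a)\ge\min\{1,N/s(g_a)\}$ for every item $a$. Moreover $\kappa\ge1$, and for every item $a$ of $r$,*

$$\sum_{b\in W(r)}(\kappa(a,b)-1)\ \le\ \frac{4G}N\,s(r).$$

*Proof.* We use induction on the depth of $r$.

Let $\varphi(x)=\min\{1,N/x\}$. This function is non-increasing, and $\varphi(x)\varphi(x')\ge\varphi(xx')$ for $x,x'\ge1$. The induction hypothesis gives $\pi_y(c)\ge\varphi(|T(y)|/2)$. Also $2N/\hat s(g)\ge\varphi(s(g))$. The bound on $\pi$ now follows from (2), by induction on the derivation.

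Let $a,b$ be items of $r$. If their derivations share an item, they share its whole derivation. Let $\tau(a,b)$ be the set of topmost shared items. Let $Y(a,b)$ be the set of variables bound in both derivations outside the shared part, to values $a_y$ and $b_y$. By independence,

$$\kappa(a,b)=\prod_{e\in\tau(a,b)}\frac1{\pi(e)}\prod_{y\in Y(a,b)}\kappa_y(a_y,b_y).$$

Hence $\kappa(a,b)\ge1$, and

$$\kappa(a,b)\le\prod_{e\in\tau(a,b)}\Big(1+\frac{s(g_e)}N\Big)\prod_{y\in Y(a,b)}\big(1+(\kappa_y(a_y,b_y)-1)\big).$$

Fix $a$, expand this product, and sum over $b$. A term is specified by a set $\tau$ of items in the derivation of $a$, a set $Y$ of variables bound there, and values $c_y$ for $y\in Y$. It equals

$$\prod_{e\in\tau}\frac{s(g_e)}N\prod_{y\in Y}(\kappa_y(a_y,c_y)-1).$$

Lemma 4 bounds the number of $b$ for which this term occurs. By the induction hypothesis, for each $y$,

$$\frac{2^k}{|T(y)|}\sum_{c\in T(y)}(\kappa_y(a_y,c)-1)\le\frac{2^{k+2}G}{N'}=\frac1N.$$

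So each pair $(\tau,Y)$ contributes at most $s(r)N^{-|\tau|-|Y|}$. There are at most $G$ items and $G$ variables to choose from. Therefore

$$\sum_b\kappa(a,b)\le s(r)(1+1/N)^{2G}\le s(r)(1+4G/N).\qquad\square$$

*The proof of Theorem 1.* We estimate $s(r)$ for each gate $r$ in turn. Suppose that $s(g)/2\le\hat s(g)\le2s(g)$ for all earlier gates. Set $\hat s(r)=1$ for the moment, and run *Sample*$(r,N)$ with fresh randomness and $N=\lceil40G/\varepsilon^2\rceil$.

Let $X$ be the sum of $1/\pi(a)$ over the output. Then $\mathrm E X=s(r)$, and by Lemma 5,

$$\operatorname{Var}X=\sum_{a,b}(\kappa(a,b)-1)\le\varepsilon^2s(r)^2/10.$$

So $X$ is within a factor $1\pm\varepsilon$ of $s(r)$ with probability at least $9/10$.

We now implement the run. Call an environment *listed* if each of its values lies in the corresponding $\Delta(y)$. Gate by gate, we store the surviving items whose environments are listed. The children of such an item have already been stored. So we form candidates from the stored children and keep those whose chosen children are the ones used. We toss coins only for these.

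At a gate $g$ earlier than $r$, each environment has at most $s(g)$ items. The expected number that survive is at most $s(g)\cdot2N/\hat s(g)\le4N$. In the same way, $\mathrm E|\Delta(y)|\le4N'$.

Survival at $g$ involves $\Delta(y)$ only for $y\in B(g)$. By (C4), it is independent of whether the environment is listed. Thus the expected number of listed environments at $g$ is at most $(4N')^k$, and that of stored items is at most $4N(4N')^k$.

The recursion has at most $k+1$ levels. Each level multiplies the number of calls by at most $G$, and the parameter $N$ by $2^{k+2}G$. So the expected number of stored objects, apart from the final output, is polynomial. The running time is polynomial in that number and the input size. We abandon a run when the number exceeds ten times its bound. Rational coins can be simulated with exponentially small error.

A run therefore succeeds with probability at least $3/4$. The median of $O(\log(G/\varepsilon))$ runs fails with probability at most $\varepsilon/(3G)$. We round it up to obtain $\hat s(r)$, and go on to the next gate. At the last gate we output the unrounded median.

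To draw a string, make one more run at the last gate, with the probability of abandoning it reduced to $\varepsilon/3$. Choose a survivor $a$ with probability proportional to $1/\pi(a)$. Without abandonment, and given correct estimates,

$$\sum_a\big|\Pr[a\text{ is chosen}]-1/s(r)\big|\le\mathrm E\,|1-X/s(r)|\le\varepsilon/3.$$

The three errors add up to at most $\varepsilon$. □

## 4 Time Complexities of Computing Density

### 4.1 The case of bounded treewidth

Exact counting is already hard for sets of regular patterns, which have treewidth one. A DNF term on $m$ variables is a non-erasing regular pattern of length $m$ over $\{0,1\}$. So computing $|L(P)\cap\Sigma^{\le m}|$ is #P-hard [17]. In this convention, the polynomial bound quoted in [14, Theorem 1] cannot hold for arbitrarily large sets of regular patterns unless FP = #P.

**Theorem 2.** *Fix $w$. In either convention, there is an FPRAS for $|L(P)\cap\Sigma^{=m}|$, and for $d(P,S)$, where $P$ is any finite set of patterns of treewidth at most $w$. This remains true if each variable is restricted to the language of a given context-free grammar.*

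*Proof.* We build a copy circuit for one pattern $p$ of length $n$. A union gate then combines the patterns of $P$.

Compute a rooted tree decomposition of width $w$ [4]. Hang each position of $p$ as a leaf below the highest bag that contains it. Make the tree binary by splitting nodes, and remove superfluous nodes. Let $A_v$ be the set of positions below a node $v$. Every edge leaving $A_v$ has an end in the bag from which $v$ came. All degrees are at most $4$, so at most $4(w+1)$ edges leave $A_v$.

A *cut* of $v$ is an $i\in\{0,\dots,n\}$ such that exactly one of $i,i+1$ is in $A_v$. A variable *crosses* $v$ if it occurs both inside and outside $A_v$. There are $O(w)$ cuts and $O(w)$ crossing variables. A *placement* of $v$ consists of the following data.

- Numbers $e_i\in\{0,\dots,m\}$ for the cuts, non-decreasing in $i$. A maximal run $\{i+1,\dots,j\}$ of $A_v$ receives the interval $(e_i,e_j]$.
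- An interval $I_x$ for each crossing variable $x$, where its first occurrence is to land. It may be empty only if $x$ may be erased.

There are $(m+1)^{O(w)}$ placements of each node.

The circuit variables are the pairs $(x,I)$ with $I$ non-empty. The home is $I$. The source defines the admissible strings for $x$ on $I$, using only leaves, unions and products. For a grammar in Chomsky normal form, this is the usual circuit with a union for each nonterminal and interval.

For each node $v$ and placement, we make a gate that defines the templates obtained as follows. Replace each crossing $x$ by the block of $(x,I_x)$, or by nothing if $I_x$ is empty. Replace each other variable of $A_v$ by any admissible string. Each run must fill its interval exactly. If the first occurrence of a crossing $x$ is in $A_v$, it must land on $I_x$. The free variables of the gate are the pairs $(x,I_x)$ for the crossing variables.

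If $A_v$ is a single position, the gate is a leaf, or a source when the position holds an unrepeated variable. Otherwise it is a union over pairs of placements of the two children of $v$. The two must agree with each other and with the placement of $v$ on common data, and all their cut numbers together must be non-decreasing. For each pair, take the product of the two gates. Then bind the variables that cross the children but not $v$.

Induction on $v$ shows that the gates define the stated sets. We discard placements and variables that admit no template, and omit factors with empty domain. The output is the gate of the root with $e_0=0$ and $e_n=m$. If that placement was discarded, the pattern contributes nothing.

Conditions (C1) and (C2) are immediate. Each variable is bound at the lowest node that contains all its occurrences, including the first. This gives (C3) and (C4). The width is $O(w)$ and the depth is at most $1$, so Theorem 1 applies.

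For the density, sum the estimates over all lengths, with their failure probabilities reduced by taking medians. The numerator is computed by Lemma 1. □

**Corollary 1.** *Fix $w$. Suppose that the candidates in MDP are listed explicitly and consist of patterns of treewidth at most $w$. If some candidate covers $S$, then one with at least $1-\varepsilon$ times the best density can be found, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.* □

### 4.2 The case of $k$ backreferenced groups

**Theorem 3.** *For every fixed $k$, there is an FPRAS for the number of strings of length $m$ matched by a regular expression with $k$ groups, as defined in Section 2.*

Appendix B translates such an expression into a copy circuit of polynomial size, width $O(3^k)$ and depth at most $k$. The main difficulty is that a group nested in another may be matched many times, and its last match may be referenced from outside.

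The exponent of the running time grows with $k$. The following shows that some growth is to be expected.

**Proposition 1.** *If the count in Theorem 3 can be estimated within a factor $1\pm1/2$ in randomized time $f(k)$ times a fixed polynomial, then $k$-Clique has a randomized algorithm with a running time of the same form.*

*Proof.* Code the $n$ vertices of a graph by binary strings of equal length. Let $V$ be the union of the codes. Let $U$ be the union of the concatenated codes of the ordered pairs that are not edges, including equal pairs. Take $k$ groups $V$, followed by $R$ copies of $(\backslash i\,\backslash j\cup U)$ for each $i<j$.

All matched strings have the same length. Given the first $k$ vertices, a factor for $i,j$ matches $|U|+1$ strings if those two vertices are adjacent, and $|U|$ strings otherwise. Put $K=(|U|+1)^{R\binom k2}$ and $R=\lceil(n^2+1)(k\ln n+2)\rceil$. If there is a $k$-clique, the count is at least $K$. Otherwise it is at most $n^k(1-1/(n^2+1))^RK<K/7$. □

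### 4.3 The case of one unrestricted pattern

The hardness of membership does not by itself make approximate counting hard, since the difficult strings could be rare. Schapire [16] simulated nondeterministic circuits by patterns on specially encoded strings. We need a simulation on uniformly random strings.

We use the effect studied in [9] and in [14, Theorem 3]: a word that overlaps itself takes longer to appear. In a random stream over $\Sigma$, the mean waiting time is $q$ for one letter, $q^2$ for two different letters, and $q^2+q$ for two equal letters.

**Theorem 4.** *Given a nondeterministic Boolean circuit accepting $A\subseteq\{0,1\}^n$, and $t$ in unary, one can construct in polynomial time a non-erasing pattern $p$ and a length $m$ with the following property. For every $u\in\Sigma^{=n}$ and uniformly random $v\in\Sigma^{=m-n}$, the probability that $uv\in L(p)$ is at least $1-2^{-t}$ if $u\in A$, and at most $2^{-t}$ otherwise.*

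*Proof.* Express the circuit by $c$ not-all-equal constraints $\mathrm{NAE}(\alpha,\beta,\gamma)$, whose arguments are $0$, $1$ or variables $y_1,\dots,y_k$. We arrange that $A$ is the set of values of $y_1\cdots y_n$ in satisfying assignments. This follows from the usual conversion to 3-CNF. A clause $\alpha\vee\beta\vee\gamma$ becomes $\mathrm{NAE}(\alpha,\beta,z)\wedge\mathrm{NAE}(\bar z,\gamma,0)$ with a new $z$, and $\mathrm{NAE}(z,z,\bar z)$ enforces negation.

A *round* is a list of the following short patterns, which we call pieces.

- For each variable $y$, take $c+1$ copies of $y$, and $c+1$ copies of $ya$ for each $a\in\Sigma\setminus\{0,1\}$.
- For each constraint, take $\alpha\beta$, $\beta\gamma$ and $\gamma\alpha$.

Let a round have $b$ pieces, and let $\xi_1,\dots,\xi_{Rb}$ be $R$ rounds. With new variables $x_i$, put

$$p=y_1\cdots y_n\,x_0\,\xi_1\,x_1\cdots\xi_{Rb}\,x_{Rb}.$$

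Fix non-empty values for $y_1,\dots,y_k$. The *head* of a piece is the first two letters of its image, or its only letter. Extend $v$ to an infinite random stream. For each piece in turn, skip one letter, and then read until its head appears among the newly read letters. Let $H$ be the total number of letters consumed.

If $p$ generates $uv$ with these values, then $H\le|v|-1$. The converse holds when all the values are single letters and $y_1\cdots y_n$ spells $u$.

Three bits contain exactly one equal pair if they are not all equal, and three equal pairs otherwise. So for a satisfying Boolean assignment, the mean consumption per round is

$$\mu=b+(c+1)k\big(q+(q-2)q^2\big)+c(3q^2+q).$$

For any other Boolean assignment it is at least $\mu+2q$.

Suppose now that some value is not $0$ or $1$. Then $c+1$ pieces of the first kind each cost at least $q$ more, and no piece of that kind costs less. Each constraint saves at most $q$. So the mean is at least $\mu+q\ge\mu+2$.

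Set $|v|=R(\mu+1)+1$. The number $H$ is a sum of $Rb$ independent variables, drawn from finitely many distributions with exponential tails. By Bernstein's inequality, it deviates from its mean by $R$ or more with probability at most $2e^{-\eta R/b}$, where $\eta>0$ depends only on $q$.

If $u\in A$, apply this to one satisfying assignment that extends $u$. If $u\notin A$, every match requires such a deviation. The heads depend only on the first two letters of each value, so a union bound over $(q+q^2)^k$ cases suffices. A suitable $R=O(b(k+t))$ with $R\ge t$ makes both errors at most $2^{-t}$. □

**Corollary 2.** *Consider single non-erasing patterns.*

1. *Computing $|L(p)\cap\Sigma^{=m}|$ is #P-hard.*
2. *For every $\delta>0$, approximating $d(\{p\},S)$ within $2^{m^{1-\delta}}$ is NP-hard. So is approximating MDP within that factor when there are only two candidates. This holds even if $S$ is one string of length $m$, given with substitutions that generate it.*

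*Proof.* If $q^n2^{-t}<1/2$, then $|A|$ is the integer nearest to $|L(p)\cap\Sigma^{=m}|/q^{m-n}$. This proves the first part.

For the second, take $n=0$, so that the circuit accepts exactly when a given formula is satisfiable. Take $t=\lceil2j\log_2q\rceil$, with $j$ chosen below. Since $L(p)$ is closed under appending letters,

$$|L(p)\cap\Sigma^{\le m}|\le2\,|L(p)\cap\Sigma^{=m}|.$$

So the denominator of the density is at least $q^m/2$ if the formula is satisfiable, and at most $2q^{m-2j}$ otherwise. For the second candidate $0^jx$, it lies between $q^{m-j}$ and $2q^{m-j}$.

We have $m-|p|\ge R\ge j$. A common instance of length $m$ is obtained by sending $x_0$ to a run of zeros and every other variable to $0$. Finally $m=O(b^2(k+j))$. Taking $j$ to be a large enough power of $bk$ makes the gap $q^j/4$ exceed $2^{2m^{1-\delta}}$. □

Ono and Ng [14] asked whether their rule for comparing densities without counting has analogues for other classes. By Corollary 2, there is no polynomial-time analogue for all non-erasing patterns unless P = NP.

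## 5 Conclusions and Future Work

Density can be approximated in randomized polynomial time for finite sets of patterns of bounded treewidth. The same holds for regular expressions with boundedly many groups, when references follow their groups. Both results rest on Lemma 3, which shows that substituting for a variable with at least $2m$ values loses at most a factor of two in the count. For unrestricted non-erasing patterns, even a very rough approximation is NP-hard.

Several questions remain. Our hardness proof does not cover erasing patterns. Theorem 3 does not cover forward references, through which a group can depend on its own earlier matches. The exponents are large, and we do not know whether the count for patterns can be approximated in fixed-parameter time in the number of repeated variables. Finally, Corollary 1 compares listed candidates, and searching an exponentially large space of them is a separate problem.

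## References

1. A. Amarilli, M. Monet, P. Raphaël, and S. Salvati. On the complexity of language membership for probabilistic words. arXiv:2510.08127, 2025.
2. D. Angluin. Finding patterns common to a set of strings. *J. Comput. Syst. Sci.*, 21:46–62, 1980.
3. M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. *J. ACM*, 68(6), 2021.
4. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25:1305–1317, 1996.
5. C. Câmpeanu, K. Salomaa, and S. Yu. A formal study of practical regular expressions. *Int. J. Found. Comput. Sci.*, 14:1007–1018, 2003.
6. J. Cooper and D. Rorabaugh. Density dichotomy in random words. *Contributions to Discrete Mathematics*, 13(1), 2018.
7. S. Eyono Obono, P. Goralčík, and M. Maksimenko. Efficient solving of the word equations in one variable. In *Proc. MFCS*, 1994.
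8. V. Gore, M. Jerrum, S. Kannan, Z. Sweedyk, and S. Mahaney. A quasi-polynomial-time algorithm for sampling words from a context-free language. *Inf. Comput.*, 134:59–74, 1997.
9. L. J. Guibas and A. M. Odlyzko. String overlaps, pattern matching, and nontransitive games. *J. Combin. Theory Ser. A*, 30:183–208, 1981.
10. S. Kannan, Z. Sweedyk, and S. Mahaney. Counting and random generation of strings in regular languages. In *Proc. SODA*, pages 551–557, 1995.
11. R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 10:429–448, 1989.
12. F. Manea and M. L. Schmid. Matching patterns with variables. arXiv:1906.06965, 2019.
13. K. S. Meel and A. de Colnet. #CFG and #DNNF admit FPRAS. arXiv:2406.18224, 2024.
14. H. Ono and Y. K. Ng. Best fitting fixed-length substring patterns for a set of strings. In *Proc. COCOON*, 2005. doi:10.1007/11533719_26.
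15. D. Reidenbach and M. L. Schmid. Patterns with bounded treewidth. *Inf. Comput.*, 239:87–99, 2014.
16. R. E. Schapire. Pattern languages are not learnable. In *Proc. COLT*, 1990.
17. L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 8:410–421, 1979.

## Appendix

## A Proof of Lemma 2

We process the gates in order. For each gate $g$ and each *setting* $\alpha$ of $F(g)$, we make a new gate $(g,\alpha)$ that defines $W(g)\alpha$.

A setting assigns a string $\alpha(y)$ to each $y\in F(g)$ by the following rule. Let $\beta$ be the restriction of $\alpha$ to $F(h(y))$, and let $T$ be the set defined by the earlier new gate $(h(y),\beta)$.

- If $|T|\ge2m$, then $\alpha(y)$ is the block of a new variable $y_\beta$, with home $I(y)$ and source $(h(y),\beta)$.
- Otherwise $\alpha(y)$ is any member of $T$.

Dependence is acyclic, so there are at most $(2m)^k$ settings. The free variables of $(g,\alpha)$ are the variables $y_\beta$ from the first case.

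A leaf with template $w$ becomes the leaf $w\alpha$. Unions and products pass the restricted setting to their children. For a binding gate for $y$, apply the rule to $y$. In the first case we obtain a binding gate for $y_\beta$. In the second we obtain a union over the choices of $\alpha(y)$. No variable of $F(g)$ depends on $y$, by (C2) and (C4). So both constructions define $W(g)\alpha$.

Conditions (C1)–(C4) are inherited, and neither width nor depth increases.

To apply the rule, we keep for each new gate either its whole set or a mark saying that it has at least $2m$ members. A new binding gate is marked, since distinct values give distinct templates on the home. A union or product with a marked child is marked. Every other set is computed from the lists of the children, and is marked if it is large enough. □

## B Proof of Theorem 3

The body of group $j$ contains only groups and references numbered below $j$. Regard the whole expression as the body of group $k+1$. Let $M_j$ be a nondeterministic automaton for the body of group $j$. Its input symbols are the constants, the references, and one symbol for each maximal group inside the body.

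**Records.** We define records by induction on $j$. A record of group $j\le k$ has the form $\nu=(j,a,b,\rho^-,\rho^+)$. It describes a match on the interval $(a,b]$, together with the state of the lower groups before and after the match. Records with $a<b$ are *non-empty*. They will be the variables, with home $(a,b]$.

A *register list* for $M_j$ has one entry for each $i<j$. The entry is either blank or a non-empty record of group $i$. A *configuration* consists of a state, a position $e\in\{0,\dots,m\}$ and a register list $\rho$. Transitions give the following moves.

- A constant is written, and the position advances by one.
- A reference $\backslash i$ writes $\langle\rho(i)\rangle$ and advances by its length. It writes nothing if $\rho(i)$ is blank.
- The symbol for group $i$ gives a *capture*. Choose a record $\mu=(i,e,e',\rho^-,\rho^+)$ in which $\rho^-$ is the part of $\rho$ below $i$. Advance to $e'$ and replace that part by $\rho^+$. If $e'>e$, write $\langle\mu\rangle$ and set $\rho(i)=\mu$. Otherwise make $\rho(i)$ blank.

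The tuple $\nu$ is a *record* if two conditions hold. The entries of $\rho^-$ must end at or before $a$. Also, some sequence of moves of $M_j$ must lead from the initial state with $(a,\rho^-)$ to a final state with $(b,\rho^+)$. Such a sequence is a *path for $\nu$*.

Let $\mathrm{cl}(\rho)$ be the set of records that appear in $\rho$ at any level of nesting. For non-empty $\nu$, put

$$\mathrm{cl}(\nu)=\{\nu\}\cup\mathrm{cl}(\rho^-)\cup\mathrm{cl}(\rho^+),\qquad\mathrm{new}(\nu)=\mathrm{cl}(\nu)\setminus\mathrm{cl}(\rho^-).$$

A record of group $j$ is described by at most $3^{j-1}$ intervals. So there are $(m+1)^{O(3^k)}$ records, and they can be found by graph search.

Three facts follow directly by induction on $j$ and along a path.

(R1) The set $\mathrm{cl}(\rho)$ gains members only at a non-empty capture $\mu$, and then only members of $\mathrm{new}(\mu)$.

(R2) If $\lambda\in\mathrm{new}(\nu)$ and $\lambda\ne\nu$, then every path for $\nu$ has a non-empty capture $\mu$ with $\lambda\in\mathrm{new}(\mu)$.

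(R3) Members of $\mathrm{cl}(\rho)$ end at or before the current position. Members of $\mathrm{new}(\mu)$ have their homes inside $I(\mu)$.

**Gates.** Fix a non-empty record $\nu$. Take each configuration $\gamma$ on a path for $\nu$, with position $e<b$ and register list $\rho$. Make a gate $g(\nu,\gamma)$ with domain $(e,b]$ and free variables

$$F=(\mathrm{cl}(\nu)\setminus\{\nu\})\cup\mathrm{cl}(\rho).$$

This gate is a union over the ways to continue a path for $\nu$ by moves of length zero and then one move of positive length. Two ways are identified if their last moves are the same.

If the last move reaches $\gamma'$, take the product of $g(\nu,\gamma')$ and the leaf written by the move. Take the leaf alone if $\gamma'$ has position $b$. If the move is a capture $\mu$, then bind above this the records of $\mathrm{cl}(\mu)\setminus F$, with lower groups above higher ones. The gates in this stack, including the product and the leaf, have as free variables $F$ and the records bound above them in the stack.

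The source $h(\nu)$ is the gate of the initial configuration. Its free variables are $\mathrm{cl}(\nu)\setminus\{\nu\}$.

The output gate is built in the same way from $M_{k+1}$, with $\mathrm{cl}(\nu)$ read as empty. Here paths start at position $0$ with blank registers, and end at position $m$ with any registers. If there is no such path, the count is zero.

List the gates by increasing group and then by decreasing position. The size is polynomial, the width is $O(3^k)$, and the depth is at most $k$.

**The four conditions.** Conditions (C1) and (C2) follow from (R1) and the order of binding.

For (C4), a record bound at a capture $\mu$ lies in $\mathrm{new}(\mu)$ and outside $\mathrm{cl}(\nu)$. By (R3), it is therefore in no earlier $\mathrm{cl}(\rho)$ and in the closure of no earlier capture. Also, each product has a leaf as one child.

For (C3), say that a template *holds* $\lambda$ if it has $\langle\mu\rangle$ on $I(\mu)$ for some $\mu$ with $\lambda\in\mathrm{new}(\mu)$. We prove two statements by induction on the group of $\nu$, for $\lambda\ne\nu$.

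(i) If $\lambda\in\mathrm{new}(\nu)$, then every value of $\nu$ holds $\lambda$.

(ii) Substituting a value for $\nu$ preserves the property of holding $\lambda$.

A value of $\nu$ comes from a path for $\nu$. By (R2), some leaf on that path holds $\lambda$. The substitutions above that leaf are for records of lower groups outside $\mathrm{cl}(\nu)$, so none is for $\lambda$. Thus (ii) for lower groups gives (i).

For (ii), the witnessing block is untouched unless it is $\langle\nu\rangle$ on $I(\nu)$. In that case (i) supplies a new witness.

Now consider the binding gate for $\lambda$ above a capture $\mu$. The leaf of the capture holds $\lambda$. By (ii), so does every template of the child of the binding gate, and the witness is free in that child. It is not in $F$, since $F$ is closed under $\mathrm{cl}$ and omits $\lambda$. The other free records belong to groups no higher than that of $\lambda$. So the witness is $\lambda$ itself, which proves (C3).

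**The language.** Fix $u\in\Sigma^{=m}$, and let $\sigma$ send each variable to the part of $u$ on its home. Call a gate $g$ *true* if the part of $u$ on $D(g)$ lies in $W(g)\sigma$. A union is true when some child is true, and a product when both are. By (1), a binding gate is true exactly when its child and the source of its variable are true.

Suppose that the expression matches $u$. Each match of a group gives a record, and a path for it whose leaves are true. The closure of such a record contains only records that arise in this way. By induction on the group, all their sources are true. Hence the output gate is true.

For the converse, interpret a register entry as the part of $u$ on its home, and a blank as the empty string. Call a record $\nu$ *realized* if its group can match $u$ on $(a,b]$, starting with the contents $\rho^-$ and leaving the contents $\rho^+$. Empty records are always realized, by induction, since their paths write nothing.

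We claim that a non-empty $\nu$ is realized whenever all members of $\mathrm{cl}(\nu)$ have true sources. Since $h(\nu)$ is true, there is a path for $\nu$ whose leaves are true and whose bound records have true sources. For a non-empty capture $\mu$ on this path, every member of $\mathrm{cl}(\mu)$ is in $\mathrm{cl}(\nu)$ or is bound along the path. So $\mu$ is realized, by induction on the group. Inserting the matches of these captures into the path realizes $\nu$.

The same argument, applied to a true output gate, gives a match of the whole expression with $u$. So the circuit defines exactly the matched strings of length $m$, and Theorem 1 completes the proof. □
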